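\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\goal}{\mathcal{Y}}
\newcommand{\Vone}{V^{\mathrm{one}}}

\title{\LARGE Two Public Announcements Suffice for Hybrid Workers Who See a Booking Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a planner who controls the occupancy of a workplace using only information about an uncertain infectious risk. Shah, Amin and Jaillet optimize over one public signal, sent before anyone acts. We allow arbitrary private signals and an arbitrary order of moves, on one condition: each of a continuum of workers, when booking, sees a counter showing who has already booked and how many of them will attend. For binary-action games in which workers are ranked by their gain from attending, we prove that a joint law of risk and occupancy is attainable if and only if it satisfies an explicit one-parameter family of linear inequalities. A planner who knows the ranking and sets the booking order can attain every such law with two public announcements and no private signals. One announcement is not always enough. Under congestion, this has two consequences for every prior. If the target is a closed set of occupancies that does not depend on the risk, a one-shot public signal is optimal among all these mechanisms. If the target is a capacity limit that tightens with the risk, a closed-form condition decides whether information can enforce it with probability one. The condition can hold even though every one-shot public signal complies with arbitrarily small probability.
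\end{abstract}

\section{Introduction}
\subsection{Motivation}
\noindent An employer or health agency that wants to limit crowding during an epidemic can impose a capacity limit, or it can tell people something about the risk and let them choose. Shah, Amin and Jaillet \cite{saj22} call these \textit{hard} and \textit{soft} interventions. Soft interventions are cheaper, so one would like to know when they can do the job of hard ones.

In the model of \cite{saj22}, non-atomic workers weigh the benefit of working in person against an infectious cost that grows with occupancy and with an unknown risk $\theta$. The planner maximizes the probability that the outcome lies in a target set. The target is \textit{stateless} if it does not depend on $\theta$, and \textit{stateful} if it does. The planner's only instrument is a \textit{one-shot} public signal, after which everyone decides at once.

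A planner can do more than this. It can message workers individually, ask some to decide before others, and release news in between. Workers also learn from one another, since a desk-booking system shows how full the office is getting. We determine everything that information can do to occupancy when such a counter is visible.

In Section \ref{sec:main}, we characterize the attainable joint laws of risk and occupancy (Theorem \ref{thm:main}). They are the laws under which every worker would obey if seats were given out in order of benefit and she were told only whether she had one. Each of them is attained by a \textit{clock mechanism}, which requires the planner to know the workers' ranking and to set the booking order. The planner announces an order, lets the queue run, and at some moment announces ``stop.'' Thus an optimization over all private, dynamic information structures with a counter becomes a linear program over laws on a rectangle. This theorem does not assume congestion, so it also covers coordination games and games with mixed externalities.

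We then apply it to the two kinds of objective in \cite{saj22}, assuming that the gain from attending falls with risk and occupancy. In Section \ref{sec:stateless}, we show that for a closed stateless occupancy target no mechanism with a counter beats a one-shot public signal (Theorem \ref{thm:stateless}). This conclusion depends on the counter: without it, private signals can raise compliance from zero to nearly one.

In Section \ref{sec:stateful}, we identify the risk-dependent capacity limits that mechanisms with a counter can enforce with probability one (Theorem \ref{thm:stateful}). In the model of \cite{saj22} the answer is as follows. Imagine that the office is filled to the limit each day, in order of benefit. Information can replace the limit if and only if no worker's benefit exceeds the average infectious cost on the days when she is left out. For these objectives, timing can raise compliance from nearly zero to one. Section \ref{sec:numerical} works through a small example. All proofs are in the appendix.

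\subsection{Related Literature}
\noindent Our problem belongs to the literature on Bayesian persuasion \cite{kg} and its use in epidemics \cite{vericourt}. For stateful objectives, \cite{saj22} gives a linear program for finitely many states, and the sequel \cite{saj23} gives approximations for continuous priors. Both papers consider one-shot public signals. Unrestricted private signals lead to Bayes correlated equilibrium \cite{bm}, whose non-atomic version is developed in \cite{kst1,kst2}. The outcomes that we characterize lie between these two classes.

The closest work on timing is by Khantadze, Kremer and Skrzypacz \cite{kks}. They compare a single public signal with sequential procedures for several receivers, and determine when sequencing pays and which order is best. So the observation that timing can help a sender is not new. Doval and Ely \cite{de} and Makris and Renou \cite{mr} give revelation principles for general multi-stage games, with constraints indexed by contingent plans or histories. In our setting the histories can be eliminated: the constraints involve only the final risk and occupancy, and one form of mechanism attains every outcome. To our knowledge, both facts are new.

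Public and private communication are known to be equivalent in other settings. The results of \cite{kmzl,gs} concern one privately informed receiver. Kuwahara, Mikami and Yamamoto \cite{kmy} reproduce Bayes correlated equilibria publicly by using the players' private types as encryption keys. Our announcements use no keys, and workers hold different beliefs only because they decide at different times. The sequential obedience condition of \cite{mot} also involves an order of players, but it addresses equilibrium selection in simultaneous supermodular games.

Theorem \ref{thm:main} resembles Border's theorem \cite{border} in form, and its proof follows the extreme-point approach of \cite{kms}. The special clock in Section \ref{sec:stateful} reveals the state from the bottom up, as in the martingale constructions of Dubins and Gilat \cite{dg} and Az\'ema and Yor \cite{ay}. Proposition \ref{prop:unique} uses the standard monotonicity argument for congestion games (see \cite{kst2} for related results).

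\section{Model and Problem Formulation}
\label{sec:model}
\noindent We describe payoffs in Sec.~\ref{subsec:agents}, and the planner's instruments and objective in Sec.~\ref{subsec:planner}.

\subsection{Worker Payoffs and Infectious Risk}
\label{subsec:agents}
\noindent A unit mass of workers is indexed by \textit{rank} $z\in[0,1)$. The risk $\theta$ has an arbitrary common prior $F$ on $\Theta=[0,M]$. Each worker makes one irrevocable booking, in person or remote, and the \textit{occupancy} $m\in[0,1]$ is the final in-person mass. Remote work pays $0$ and in-person work pays $u(z,\theta,m)$. We assume throughout:

\medskip
\noindent\textbf{(A1)} $u$ is bounded, non-increasing and right-continuous in $z$, and continuous in $(\theta,m)$.
\medskip

\noindent In Sections \ref{sec:stateless} and \ref{sec:stateful} we add:

\medskip
\noindent\textbf{(A2)} $u$ is non-increasing in $\theta$ and in $m$.
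\medskip

\noindent Both assumptions hold in the hybrid-work model
\begin{equation}\label{eq:hybrid}
u(z,\theta,m)=v(z)-\beta(\theta,m),\qquad \beta(\theta,m)=\theta c_1(1-m)+c_2(1-m).
\end{equation}
Here $c_1$ is strictly decreasing, $c_2$ is non-increasing, and both are continuous and vanish at $1$. The benefit $v$ is bounded, non-increasing and right-continuous. The $K$ groups of \cite{saj22} correspond to a step function $v$.

\subsection{Mechanisms and Planner Objective}
\label{subsec:planner}
\noindent We describe an information structure, an order of moves and an equilibrium together, from the viewpoint of a worker sampled at random.

\begin{defn}\label{def:mech}
A \emph{mechanism} consists of the following objects on one probability space:
\begin{itemize}
\item[(i)] an aggregate state $\omega$, which determines $\theta\sim F$;
\item[(ii)] the sampled worker's rank $Z$, queue position $T$ and action $a\in\{0,1\}$, where $a=1$ means in person, and each of $Z$ and $T$ is uniform on the unit interval given $\omega$;
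\item[(iii)] her information when she books, a $\sigma$-field $\I$ for which $Z$ and $a$ are measurable.
\end{itemize}
With $m=\PP[a=1\mid\omega]$, we require the equilibrium condition
\begin{equation}\label{eq:obey}
(2a-1)\,\E[u(Z,\theta,m)\mid\I]\ge0\quad\text{almost surely.}
\end{equation}
The \emph{outcome} of the mechanism is the law of $(\theta,m)$.
\end{defn}

The state $\omega$ includes any aggregate randomization by the planner. Signals may be private, correlated and targeted by rank, and the order may depend on $\omega$. As usual with non-atomic agents, one worker's deviation affects neither the occupancy nor the information of others.

\begin{defn}\label{def:counter}
The \emph{head count} and the \emph{roster} at time $t$ are
\[
H_t=\PP[T<t,\ a=1\mid\omega],\qquad D_t(z)=\PP[T<t,\ Z\le z\mid\omega].
\]
A mechanism \emph{has a counter} if $H_T$ and all the $D_T(z)$ are $\I$-measurable.
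\end{defn}

So a worker knows which ranks have booked and how many seats are taken. She need not know who took them or what anyone else was told. With $K$ groups, the roster only has to give the mass of each group that has booked, because ranks within a group can be assigned independently at random. If benefits are private and workers arrive in random order, then $D_t(z)=tz$, and it is enough to see one's queue position and the head count.

The planner has a target $\goal(\theta)\subseteq[0,1]$ with Borel graph, and its optimal \textit{compliance} is
\[
V^*=\sup\big\{\PP[m\in\goal(\theta)]:\ \text{mechanisms with a counter}\big\}.
\]
Our targets depend on total occupancy and not on its division among groups. They include the capacity limits and the caps on infectious cost considered in \cite{saj22}.

Under a one-shot public signal $s$, an equilibrium is an occupancy $m=m(s)$ such that $\E[u(z,\theta,m)\mid s]$ is non-negative for $z<m$ and non-positive for $z\ge m$. We write $\Vone$ for the supremum of compliance over such signals and equilibria. This is the value studied in \cite{saj22}.

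\section{Information Design with a Counter}
\label{sec:main}
\noindent In Sec.~\ref{subsec:char} we derive inequalities that every outcome must satisfy. In Sec.~\ref{subsec:clock} we show that there are no other constraints.

\subsection{Equilibrium Characterization}
\label{subsec:char}
\noindent For a law of $(\theta,m)$, define
\[
J_O(z)=\E\big[u(z,\theta,m)\,\ind\{m>z\}\big],\qquad J_R(z)=\E\big[u(z,\theta,m)\,\ind\{m\le z\}\big].
\]
Both functions are right-continuous. The \textit{cutoff inequalities} are
\begin{equation}\label{eq:cutoff}
J_O(z)\ \ge\ 0\ \ge\ J_R(z)\qquad\text{for all }z\in[0,1).
\end{equation}
They say that if worker $z$ were told privately whether $z<m$, and nothing else, she would be willing to attend when $z<m$ and to stay home otherwise. In the model \eqref{eq:hybrid} they read
\[
\E[\beta(\theta,m)\mid m>z]\ \le\ v(z)\ \le\ \E[\beta(\theta,m)\mid m\le z],
\]
where a condition on a null event is omitted.

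A general mechanism need not seat workers in order of rank. It can send a high-benefit worker home and bring a low-benefit worker in. The inequalities hold nonetheless, and they are stable under small errors in the counter.

\begin{prop}\label{prop:nec}
Under (A1), the outcome of every mechanism with a counter satisfies \eqref{eq:cutoff}. So does any weak limit of outcomes of mechanisms in which, for each $z$, workers can estimate $D_T(z)-H_T$ with mean absolute error tending to zero.
\end{prop}

The proof follows the process $D_t(z)-H_t$, which starts at $0$ and ends at $z-m$. It rises when someone at least as eager as $z$ stays home, and it falls when someone no more eager than $z$ attends. Each move therefore reveals the sign of $z$'s expected payoff, as judged by a worker who knows the current value of the process.

\subsection{Optimal Information Design}
\label{subsec:clock}
\noindent We now define the mechanisms that attain every law satisfying \eqref{eq:cutoff}.

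\begin{defn}\label{def:clock}
In a \emph{clock}, the planner commits to a conditional law, given $\theta$, of a direction $\sigma\in\{+1,-1\}$, a bound $b\in[0,1]$ and a stopping point $m\in[0,1]$ with $\sigma(b-m)\ge0$. It announces $(\sigma,b)$ publicly, and booking proceeds in three phases.
\begin{itemize}
\item[(i)] If $\sigma=+1$, the ranks in $Q_1=[b,1)$ book first and work remotely. The others are called in increasing order of rank. Those in $Q_2=[0,m)$ book in person. The planner then announces ``stop,'' and those in $Q_3=[m,b)$ work remotely.
\item[(ii)] If $\sigma=-1$, the ranks in $Q_1=[0,b)$ book first and work in person. The others are called in decreasing order of rank. Those in $Q_2=[m,1)$ work remotely. The planner then announces ``stop,'' and those in $Q_3=[b,m)$ book in person.
\end{itemize}
A worker knows her rank, the pair $(\sigma,b)$ and her phase. In phase 3 she also knows $m$. If \eqref{eq:obey} holds, we call the clock a \emph{clock mechanism}.
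\end{defn}

Formally, $\omega=(\theta,\sigma,b,m)$, the rank $Z$ is independent of $\omega$, and $a=\ind\{Z<m\}$, so the occupancy equals the stopping point. We let phase 1 run in increasing order of rank. The first announcement then fixes the whole queue, and each worker can infer every earlier booking. A clock mechanism therefore has a counter.

A clock tells workers much more than whether $z<m$. In particular, those in phase 3 know the final occupancy and must still obey. The difficulty is to choose the first announcement so that they do. The following lemma shows how to do this with $n$ blocks of workers. In it, $w_i$ is the probability that exactly the first $i$ blocks attend, and $u_{j,i}$ is the payoff of block $j$ from attending in that event.

\begin{lemma}\label{lem:rays}
Let $u_{j,i}$, for $1\le j\le n$ and $0\le i\le n$, be real numbers that are strictly decreasing in $j$. Let $\mathcal C$ be the cone of all $w\in\R_+^{n+1}$ such that
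\[
O_j(w):=\sum_{i\ge j}w_iu_{j,i}\ge0\quad\text{and}\quad R_j(w):=\sum_{i<j}w_iu_{j,i}\le0\qquad(1\le j\le n).
\]
If $w$ spans an extreme ray of $\mathcal C$ and has support $i_1<\dots<i_r$, then at least one of the following holds:
\begin{itemize}
\item[$(+)$] $u_{j,i_k}\le0$ whenever $k<r$ and $j>i_k$;
\item[$(-)$] $u_{j,i_k}\ge0$ whenever $k>1$ and $j\le i_k$.
\end{itemize}
\end{lemma}

Condition $(+)$ is phase-3 obedience for a clock with $\sigma=+1$ whose bound is the largest possible occupancy. Condition $(-)$ is its mirror image. The planner can thus split an outcome into extreme rays and begin by announcing the direction and bound of the ray it has drawn. Passing to the limit gives our main result.

\begin{theorem}\label{thm:main}
Assume (A1). For a law of $(\theta,m)$ on $\Theta\times[0,1]$ with $\theta\sim F$, the following are equivalent:
\begin{itemize}
\item[(i)] it is the outcome of a mechanism with a counter;
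\item[(ii)] it satisfies the cutoff inequalities \eqref{eq:cutoff};
\item[(iii)] it is the outcome of a clock mechanism.
\end{itemize}
In particular, $V^*$ is the supremum of $\PP[m\in\goal(\theta)]$ over these laws. If the graph of $\goal$ is closed, a clock mechanism attains it.
\end{theorem}

One-shot public equilibria satisfy \eqref{eq:cutoff}, so $\Vone\le V^*$. A clock always seats the workers who gain most from attending. Replacing a mechanism by a clock with the same outcome therefore never lowers the workers' expected surplus.

The number of announcements cannot be reduced, even when workers are identical.

\begin{prop}\label{prop:two}
Let $u=1-\theta m$. There is a four-point prior and a law satisfying \eqref{eq:cutoff} that cannot be attained with a fixed booking order and a single public message, even if the message is sent at a random time.
\end{prop}

Clocks often leave workers indifferent. In the hybrid-work model the planner does not have to rely on favorable tie-breaking.

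\begin{prop}\label{prop:unique}
In the model \eqref{eq:hybrid}, suppose that $\theta>0$ almost surely. Fix the order and the announcements of a clock mechanism. Then every equilibrium in which workers condition on the announcements made before their turn has occupancy $m$ almost surely.
\end{prop}

\section{Stateless Information Design}
\label{sec:stateless}
\noindent We begin with a lemma used in this section and the next. It shows that the constraints on $J_O$ can always be restored by lowering occupancy.

\begin{lemma}\label{lem:trunc}
Assume (A1). If the law of $(\theta,\hat m)$ has $J_R\le0$ on $[0,1)$, then there is a constant $h\in[0,1]$ such that the law of $(\theta,\min\{\hat m,h\})$ satisfies \eqref{eq:cutoff}.
\end{lemma}

Taking $\hat m\equiv1$ produces a no-information equilibrium $m_0$. For a stateless target, only the cutoff inequalities at the target points nearest to $m_0$ matter, and a one-shot signal can exhaust them.

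\begin{theorem}\label{thm:stateless}
Assume (A1) and (A2), and let $\goal\subseteq[0,1]$ be closed and independent of $\theta$. Then $V^*=\Vone$ for every prior.
\end{theorem}

Thus, for stateless occupancy targets, the restriction to one-shot public signals in \cite{saj22,saj23} loses nothing when a counter is visible. A one-shot signal requires no knowledge of individual benefits, so the conclusion also holds when benefits are private. It can fail completely if the counter is hidden.

\begin{prop}\label{prop:hidden}
Let $u=1-\theta m$ and $\goal=\{0\}$. For every $\epsilon\in(0,\frac12)$ there is a two-point prior, with $M=\epsilon^{-2}$, for which $V^*=0$ while a mechanism without a counter complies with probability $1-2\epsilon$.
\end{prop}

\section{Stateful Information Design}
\label{sec:stateful}
\noindent We turn to the scaled capacity objective of \cite{saj22}. The target is $\goal(\theta)=[0,\kappa(\theta)]$, where $\kappa:\Theta\to[0,1]$ is non-increasing. We call $\kappa$ \textit{self-enforcing} if some mechanism with a counter has $m\le\kappa(\theta)$ almost surely. A self-enforcing limit can be met without turning anyone away.

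\begin{theorem}\label{thm:stateful}
Assume (A1) and (A2). For every prior, a non-increasing limit $\kappa$ is self-enforcing if and only if
\begin{equation}\label{eq:self}
\E\big[u(z,\theta,\kappa(\theta))\,\ind\{\kappa(\theta)\le z\}\big]\le0\qquad\text{for all }z\in[0,1).
\end{equation}
In that case a clock mechanism attains $m=\min\{\kappa(\theta),h\}$ for some constant $h$. If, in addition, $u(z,\theta,\kappa(\theta))\ge0$ whenever $z<\kappa(\theta)$, one can use the clock with $\sigma=-1$, $b=0$ and $m=\kappa(\theta)$.
\end{theorem}

In the model \eqref{eq:hybrid}, condition \eqref{eq:self} is
\[
v(z)\ \le\ \E\big[\beta(\theta,\kappa(\theta))\ \big|\ \kappa(\theta)\le z\big]
\]
whenever the conditioning event has positive probability. The additional hypothesis says that fully informed workers would be willing to fill the office to the limit. The mechanism is then explicit. Workers are called from the lowest benefit upward, and they stay home until the planner gives the all-clear. It does so when exactly $\kappa(\theta)$ workers remain. The longer the silence lasts, the higher the risk must be, and this persuades workers of ever higher benefit to stay home.

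When \eqref{eq:self} fails, the best compliance is given by Theorem \ref{thm:main}. For finitely many states that program has a small explicit form. Let $\PP[\theta=\nu_j]=p_j$ for $j=1,\dots,N$, and let $L=\{\kappa(\nu_1),\dots,\kappa(\nu_N)\}\cup\{1\}$. Consider
\begin{align*}
\max_{q\ge0}\quad&\sum_{j=1}^N\ \sum_{y\in L,\ y\le\kappa(\nu_j)}q_{jy}\\
\text{s.t.}\quad&\sum_{y\in L}q_{jy}=p_j,&&j=1,\dots,N,\\
&\sum_{j=1}^N\ \sum_{y\in L,\ y\le z}q_{jy}\,u(z,\nu_j,y)\le0,&&z\in L\setminus\{1\}.
\end{align*}

\begin{prop}\label{prop:lp}
Under (A1) and (A2), the value of this linear program is $V^*$.
\end{prop}

The program in \cite{saj22} constrains each occupancy level separately. Here the constraints are cumulative, so the same high-risk days deter attendance at every less stringent level. The resulting gain can be arbitrarily close to one.

\begin{prop}\label{prop:gap}
Let $u=1-z-\theta m$ and $M=1$, so that benefits are uniform and costs are linear. For every $\eta\in(0,\frac12)$ there are an atomless prior and an affine decreasing limit $\kappa$ such that $\kappa$ is self-enforcing and $\Vone\le2\eta$.
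\end{prop}

\section{Numerical Example}
\label{sec:numerical}
\noindent Take two groups of equal size with benefits $4$ and $2.5$, and let $\beta=\theta m$. The risk is $2$ or $10$ with equal probability, and the limits are $\kappa(2)=0.5$ and $\kappa(10)=0.4$.

Under a one-shot signal, $m\le0.5$ requires a posterior mean of at least $5$, and $m\le0.4$ requires a posterior mean of $10$. Each unit of low-risk probability that complies must therefore be pooled with at least $0.6$ units of high-risk probability, which then fail to comply. Hence $\Vone=0.5+(0.5-0.3)=0.7$.

If the office is filled to the limit, the infectious cost is $1$ on low-risk days and $4$ on high-risk days. The second group is always left out, and the average cost is $2.5$. Members of the first group are left out only on high-risk days, when the cost is $4$. So \eqref{eq:self} holds. In effect, the clock asks the second group to book before anything is disclosed and then reveals the risk to the first group. Table \ref{tab:example} compares the four schemes.

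\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Overall & Given $\theta=2$ & Given $\theta=10$\\
\hline
No information & 0.5 & 1 & 0\\
Full information & 0.5 & 0 & 1\\
Best one-shot public signal & 0.7 & 1 & 0.4\\
Clock mechanism & 1 & 1 & 1\\
\hline
\end{tabular}
\caption{Exact probabilities of compliance in the two-group example.}
\label{tab:example}
\end{table}

\section{Concluding Remarks}
\noindent We characterized the laws of risk and occupancy that information can produce when ranked, non-atomic workers see a booking counter, and we showed that two public announcements attain them all. Under congestion, timing adds nothing for closed stateless occupancy targets. For limits that tighten with the risk it can be decisive, and \eqref{eq:self} says exactly when a soft intervention can replace the hard one.

Clock mechanisms require the planner to know the ranking and to control the order. Without these powers the cutoff inequalities remain necessary, but we have not determined which outcomes are attainable. We also leave open targets that depend on the composition of the in-person workforce, and games with more than two actions.

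\section{Appendix}
\noindent We write $\E[X;A]$ for $\E[X\,\ind_A]$ and $\|u\|$ for $\sup|u|$.

\subsection{Proof of Proposition \ref{prop:nec}}
\noindent Fix $z\in(0,1)$ and put
\[
U=u(z,\theta,m),\qquad \xi=\ind\{Z\le z\}-a,\qquad Y_t=D_t(z)-H_t=\E[\xi\,\ind\{T<t\}\mid\omega].
\]
The variable $\xi$ is $\I$-measurable. If $\xi=1$, then $Z\le z$ and $a=0$. If $\xi=-1$, then $Z>z$ and $a=1$. In both cases $\xi U\le\xi\,u(Z,\theta,m)$ by (A1), and $\xi=-(2a-1)$. Hence \eqref{eq:obey} gives
\begin{equation}\label{eq:sign}
\E[\xi U\mid\I]\le\xi\,\E[u(Z,\theta,m)\mid\I]\le0.
\end{equation}

Since $T$ is uniform given $\omega$, we have $Y_t=\int_0^t\E[\xi\mid\omega,T=s]\,ds$. Thus $Y$ is Lipschitz, with $Y_0=0$ and $Y_1=z-m$. Let $\psi$ be smooth and non-decreasing on $[-1,1]$ with $\psi(0)=0$. By the chain rule,
\[
\psi(z-m)=\int_0^1\psi'(Y_s)\,\E[\xi\mid\omega,T=s]\,ds=\E[\psi'(Y_T)\,\xi\mid\omega].
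\]
As $U$ is a function of $\omega$, it follows that
\begin{equation}\label{eq:chain}
\E[U\,\psi(z-m)]=\E[\psi'(Y_T)\,\xi U].
\end{equation}
With a counter, $\psi'(Y_T)$ is non-negative and $\I$-measurable. So \eqref{eq:sign} yields
\begin{equation}\label{eq:psi}
\E[u(z,\theta,m)\,\psi(z-m)]\le0.
\end{equation}

Let $\psi(y)$ converge boundedly and pointwise, first to $\ind\{y>0\}$ and then to $-\ind\{y<0\}$. We obtain
\[
\E[u(z,\theta,m);\,m<z]\le0\le\E[u(z,\theta,m);\,m>z]\qquad(0<z<1).
\]
Now let $z$ decrease strictly to any $z_0\in[0,1)$. The two indicators converge to $\ind\{m\le z_0\}$ and $\ind\{m>z_0\}$. Right-continuity of $u$ gives \eqref{eq:cutoff} at $z_0$.

For the second claim, suppose that $\hat Y$ is $\I$-measurable and $\E|\hat Y-Y_T|\le\delta$. We may truncate $\hat Y$ to $[-1,1]$. Replacing $Y_T$ by $\hat Y$ on the right of \eqref{eq:chain} shows that the left side is at most $\delta\|u\|\sup|\psi''|$. The left side is the expectation of a bounded continuous function of $(\theta,m)$. Hence \eqref{eq:psi} holds for any weak limit as $\delta\to0$, and \eqref{eq:cutoff} follows as before. $\blacksquare$

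\subsection{Proof of Lemma \ref{lem:rays}}
\noindent Both alternatives are vacuous if $r=1$, so let $r\ge2$. For vectors $x$ supported in $\{i_1,\dots,i_r\}$, define the linear forms
\begin{align*}
o_k(x)&=O_{i_k}(x)=\sum_{l\ge k}x_{i_l}u_{i_k,i_l}&&\text{if }i_k\ge1,\\
\rho_k(x)&=R_{i_k+1}(x)=\sum_{l\le k}x_{i_l}u_{i_k+1,i_l}&&\text{if }i_k<n.
\end{align*}
Set $i_0=0$ and $i_{r+1}=n$, and suppose $x\ge0$. Monotonicity in $j$ gives $O_j(x)\ge o_k(x)$ for $i_{k-1}<j\le i_k$, and $R_j(x)\le\rho_k(x)$ for $i_k<j\le i_{k+1}$. Also $O_j(x)=0$ for $j>i_r$, and $R_j(x)=0$ for $j\le i_1$. So $x\in\mathcal C$ if and only if $o_k(x)\ge0$ and $\rho_k(x)\le0$ for all the forms that are defined.

The forms $o_r$ and $\rho_1$ each involve one coordinate. Their constraints hold at $w$, and therefore hold for every such $x\ge0$. We claim that at least $r-1$ of the remaining forms
\begin{equation}\label{eq:forms}
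o_1,\dots,o_{r-1},\qquad\rho_2,\dots,\rho_r
\end{equation}
vanish at $w$. Otherwise the common kernel of those that vanish has dimension at least two, and contains a vector $d$ that is not proportional to $w$. Then $w\pm\epsilon d\in\mathcal C$ for small $\epsilon>0$, which contradicts extremality.

Next consider
\[
\Sigma_j=O_j(w)+R_j(w)=\sum_iw_iu_{j,i},
\]
which is strictly decreasing in $j$. If $o_k(w)=0$, then $\Sigma_{i_k}\le0$. If $\rho_l(w)=0$, then $\Sigma_{i_l+1}\ge0$. When both hold we must have $i_l+1\le i_k$, and so $l<k$.

Suppose that forms of both kinds in \eqref{eq:forms} vanish at $w$. By the previous paragraph, the indices of the vanishing forms are then distinct and lie in $\{2,\dots,r-1\}$. There are at most $r-2$ of them, a contradiction. Hence either all of $o_1,\dots,o_{r-1}$ are defined and vanish at $w$, or all of $\rho_2,\dots,\rho_r$ are defined and vanish at $w$.

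In the first case, for $k<r$,
\[
0=o_k(w)\ge w_{i_k}u_{i_k,i_k}+o_{k+1}(w)\ge w_{i_k}u_{i_k,i_k}.
\]
So $u_{i_k,i_k}\le0$, and $(+)$ follows by monotonicity. In the second case, for $k>1$,
\[
0=\rho_k(w)\le w_{i_k}u_{i_k+1,i_k}+\rho_{k-1}(w)\le w_{i_k}u_{i_k+1,i_k}.
\]
So $u_{i_k+1,i_k}\ge0$, and $(-)$ follows. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
\noindent Proposition \ref{prop:nec} shows that (i) implies (ii). Clock mechanisms have a counter, so (iii) implies (i). Assume now that $(\theta,m)$ satisfies (ii).

\medskip
\noindent\textit{Step 1: obedience in integrated form.} In phase $k$ of a clock, $2a-1=(-1)^k\sigma$. For a continuous $\phi\ge0$, put
\[
\Psi_{k,\phi}(\theta,\sigma,b,m)=(-1)^k\sigma\int_{Q_k}\phi\cdot u(z,\theta,m)\,dz.
\]
Here $\phi$ is a function of $(z,\sigma,b)$ if $k=1,2$, and of $(z,\sigma,b,m)$ if $k=3$, with $z$ ranging over $[0,1]$. We read $[x,y)$ as empty when $x\ge y$. By (A1) and dominated convergence, $\Psi_{k,\phi}$ is bounded and continuous on $\Theta\times\{\pm1\}\times[0,1]^2$.

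A clock satisfies \eqref{eq:obey} provided that
\begin{equation}\label{eq:integrated}
\E\,\Psi_{k,\phi}(\theta,\sigma,b,m)\ge0\qquad\text{for all }k\text{ and }\phi.
\end{equation}
Indeed, the left side integrates $\phi$ against a finite signed measure on a compact metric space, so \eqref{eq:integrated} extends to all bounded Borel $\phi\ge0$. The arguments of $\phi$ are exactly what a worker in phase $k$ knows. Thus it suffices to construct $(\sigma,b)$ jointly with $(\theta,m)$ so that $\sigma(b-m)\ge0$ and \eqref{eq:integrated} holds.

\medskip
\noindent\textit{Step 2: discretization.} Fix $n$. Let $z_j=(j-1)/n$, $X=\lceil nm\rceil$ and $w_i=\PP[X=i]$. Then $X\ge j$ if and only if $m>z_j$. Define
\[
u_{j,i}=\E[u(z_j,\theta,m)\mid X=i]+\frac{i-j+\frac12}{n^2},
\]
taking the conditional expectation to be $0$ if $w_i=0$. These numbers are strictly decreasing in $j$. The added term is positive for $i\ge j$ and negative for $i<j$. Hence
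\[
O_j(w)\ge J_O(z_j)\ge0,\qquad R_j(w)\le J_R(z_j)\le0,
\]
and $w$ lies in the cone $\mathcal C$ of Lemma \ref{lem:rays}.

This cone is polyhedral and contains no line. So $w=\sum_ew^e$ for finitely many vectors $w^e$ that span extreme rays. Given $(\theta,m)$, draw an index $\mathbf e$ equal to $e$ with probability $w^e_X/w_X$. Let $i_1<\dots<i_r$ be the support of $w^{\mathbf e}$. Set $(\sigma_n,b_n)=(+1,i_r/n)$ if $w^{\mathbf e}$ satisfies $(+)$. Otherwise it satisfies $(-)$, and we set $(\sigma_n,b_n)=(-1,i_1/n)$. With $m_n=X/n$, we have $\sigma_n(b_n-m_n)\ge0$.

For $z\in[z_j,z_j+1/n)$, put $U_n(z)=u(z_j,\theta,m)+(X-j+\frac12)/n^2$. Given $X$, the index $\mathbf e$ is independent of $(\theta,m)$, so
\[
\E[U_n(z);\ \mathbf e=e,\ X=i]=w^e_iu_{j,i}.
\]
Let $Q_k^n$ be the phases determined by $(\sigma_n,b_n,m_n)$. Fix $z$ in the $j$th cell and an index $e$ with direction $+1$.
\begin{itemize}
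\item We have $z\in Q_1^n$ if and only if $j>i_r$. In that case $\sum_iw^e_iu_{j,i}=R_j(w^e)\le0$.
\item We have $z\in Q_2^n$ if and only if $X\ge j$, and $\sum_{i\ge j}w^e_iu_{j,i}=O_j(w^e)\ge0$.
\item We have $z\in Q_3^n$ if and only if $X<j\le i_r$. Each term $w^e_iu_{j,i}$ with $i<j\le i_r$ is non-positive by $(+)$.
\end{itemize}
For an index with direction $-1$, the three phases correspond to $j\le i_1$, to $X<j$, and to $i_1<j\le X$. The opposite signs follow from $O_j(w^e)\ge0$, from $R_j(w^e)\le0$, and from $(-)$, respectively.

Let $\phi_n$ denote $\phi$ evaluated at $(z,\sigma_n,b_n)$ or $(z,\sigma_n,b_n,m_n)$. In phases 1 and 2 it depends only on $(z,\mathbf e)$, and in phase 3 only on $(z,\mathbf e,X)$. Multiplying the inequalities above by $\phi_n$, summing, and integrating over $z$ gives
\begin{equation}\label{eq:discrete}
\E\Big[(-1)^k\sigma_n\int_{Q_k^n}\phi_n\,U_n(z)\,dz\Big]\ge0.
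\end{equation}

\medskip
\noindent\textit{Step 3: the limit.} We have $|m_n-m|\le1/n$. Since $u$ is monotone in $z$, we also have
\[
\int_0^1|U_n(z)-u(z,\theta,m)|\,dz\le\frac{2\|u\|+1}{n}.
\]
Each $\phi$ is uniformly continuous, so \eqref{eq:discrete} implies
\[
\liminf_{n\to\infty}\ \E\,\Psi_{k,\phi}(\theta,\sigma_n,b_n,m)\ge0.
\]
The laws of $(\theta,\sigma_n,b_n,m)$ live on a compact space, so a subsequence converges weakly. The limit has the given $(\theta,m)$-marginal. It satisfies $\sigma(b-m)\ge0$ because $\sigma_n(b_n-m)\ge-1/n$. It satisfies \eqref{eq:integrated} because each $\Psi_{k,\phi}$ is bounded and continuous. This proves (iii).

\medskip
\noindent\textit{Step 4: attainment.} By right-continuity, \eqref{eq:cutoff} is equivalent to
\[
\E\int_0^m\phi(z)u(z,\theta,m)\,dz\ \ge\ 0\ \ge\ \E\int_m^1\phi(z)u(z,\theta,m)\,dz
\]
for all continuous $\phi\ge0$. The laws in (ii) therefore form a weakly compact set. This set is non-empty by Lemma \ref{lem:trunc} with $\hat m\equiv1$; the proof of that lemma does not use the present theorem. The probability of a closed set is weakly upper semicontinuous, so it attains its maximum. $\blacksquare$

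\subsection{Proof of Proposition \ref{prop:two}}
\noindent Give probability $\frac14$ to each of the points
\[
(\theta,m)=\big(\tfrac{15}{2},\tfrac15\big),\quad\big(\tfrac54,\tfrac25\big),\quad\big(\tfrac52,\tfrac35\big),\quad\big(\tfrac58,\tfrac45\big).
\]
The payoffs from attending are $-\frac12,\frac12,-\frac12,\frac12$, in that order. Their partial sums from the left are non-positive and those from the right are non-negative, so \eqref{eq:cutoff} holds.

Suppose that one message attains this law. Let $h_t$ be the in-person mass among the first $t$ workers if no message has yet been sent. This is a deterministic function, and both $h_t$ and $t-h_t$ are non-decreasing. Let $\tau$ be the time of the message, with $\tau=1$ if it is never sent. The occupancy is a function of the message and its time. So the workers who book after $\tau$ know $m$, and hence know $\theta$.

When $m=\frac25$ they all attend, which gives $\frac25=h_\tau+1-\tau\ge h_1$. When $m=\frac35$ none of them attends, which gives $\frac35=h_\tau\le h_1$. These two bounds on $h_1$ are incompatible. $\blacksquare$

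\subsection{Proof of Proposition \ref{prop:unique}}
\noindent Let $a'\in[0,1]$ be the $\I$-measurable probability of attending in another equilibrium, and let $m'=\E[a'\mid\omega]$. Since $a$ is a best response to $m$ and $a'$ is a best response to $m'$,
\[
\E\big[(a-a')(v(Z)-\beta(\theta,m))\big]\ge0,\qquad\E\big[(a'-a)(v(Z)-\beta(\theta,m'))\big]\ge0.
\]
Adding these and conditioning on $\omega$ gives $\E[(m-m')(\beta(\theta,m)-\beta(\theta,m'))]\le0$. For $\theta>0$, the cost $\beta$ is strictly increasing in occupancy. Hence $m'=m$ almost surely. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:trunc}}
\noindent Let $f(z,y)=\E[u(z,\theta,\min\{\hat m,y\})]$. This function is non-increasing and right-continuous in $z$, and continuous in $y$. The set
\[
\{y\in[0,1]:\ f(z,y)\ge0\text{ for all }z<y\}
\]
contains $0$ and is closed. Let $h$ be its maximum.

We claim that $f(z,h)\le0$ for $z\in[h,1)$. If not, right-continuity gives some $z>h$ with $f(z,h)>0$. Then $f(z,y)>0$ for some $y\in(h,z)$. By monotonicity this $y$ belongs to the set, which contradicts the choice of $h$.

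Now let $m=\min\{\hat m,h\}$. For $z<h$, the event $\{m\le z\}$ equals $\{\hat m\le z\}$, and $m=\hat m$ on it. So $J_R(z)\le0$ and $J_O(z)=f(z,h)-J_R(z)\ge0$. For $z\ge h$, we have $J_O(z)=0$ and $J_R(z)=f(z,h)\le0$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:stateless}}
\noindent We already know that $\Vone\le V^*$. Let $m_0$ be a no-information equilibrium. If $m_0\in\goal$, then $\Vone=1$ and we are done. Otherwise let $y_1$ be the largest point of $\goal$ below $m_0$, and let $y_2$ be the smallest point above $m_0$. If either does not exist, omit its index in what follows.

Take any law satisfying \eqref{eq:cutoff}, and put
\begin{align*}
A_1&=\{m\le y_1\},&g_1(\theta)&=u(y_1,\theta,y_1),\\
A_2&=\{m\ge y_2\},&g_2(\theta)&=-u(y_2-,\theta,y_2),
\end{align*}
where $y_2-$ denotes a left limit in the rank. The events $A_1$ and $A_2$ are disjoint, and their union contains $\{m\in\goal\}$. By (A2) and \eqref{eq:cutoff},
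\[
\E[g_1;A_1]\le J_R(y_1)\le0,\qquad\E[g_2;A_2]\le-J_O(y_2-)\le0.
\]
By (A2) and $y_1<m_0<y_2$,
\[
\E g_1\ge\E\,u(y_1,\theta,m_0)\ge0,\qquad\E g_2\ge-\E\,u(y_2-,\theta,m_0)\ge0.
\]

Start with the signal $s$ that equals $i$ on $A_i$ and $0$ elsewhere. For $i=1$ and then $i=2$, overwrite $s$ by $i$ with probability $\epsilon_i$, independently of everything else. This changes $\E[g_i;s=i]$ into
\[
(1-\epsilon_i)\,\E[g_i;s=i]+\epsilon_i\,\E g_i,
\]
and we choose $\epsilon_i\in[0,1]$ to make it zero. The same operation multiplies the corresponding quantity for the other index by $1-\epsilon_i$, and it does not lower $\PP[s\ne0]$.

The final signal has $\E[g_i;s=i]=0$ for both indices. Since $u$ is non-increasing in the rank, $y_i$ is an equilibrium occupancy after the public signal $i$. After signal $0$ choose any equilibrium, which exists by Lemma \ref{lem:trunc} applied to the posterior. Therefore
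\[
\Vone\ge\PP[s\ne0]\ge\PP[A_1\cup A_2]\ge\PP[m\in\goal].
\]
Theorem \ref{thm:main} now gives $\Vone\ge V^*$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:hidden}}
\noindent With a counter, $\PP[m=0]=J_R(0)\le0$, so $V^*=0$.

Without one, let $\omega=(\theta,m)$ take the values $(0,1)$, $(M,\epsilon)$ and $(M,0)$ with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$. Given $\omega$, each worker is privately told to attend with probability $m$, independently of her rank and queue position, and she learns nothing else. Then
\begin{align*}
\E[m(1-\theta m)]&=\epsilon+\epsilon^2(1-\epsilon^{-1})=\epsilon^2>0,\\
\E[(1-m)(1-\theta m)]&=\epsilon(1-\epsilon)(1-\epsilon^{-1})+1-2\epsilon=-\epsilon^2<0.
\end{align*}
So both recommendations are obeyed, and $\PP[m=0]=1-2\epsilon$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:stateful}}
\noindent Suppose that \eqref{eq:self} holds. Apply Lemma \ref{lem:trunc} with $\hat m=\kappa(\theta)$, and then Theorem \ref{thm:main}. This gives a clock mechanism with $m=\min\{\kappa(\theta),h\}$. In the explicit clock with $\sigma=-1$, $b=0$ and $m=\kappa(\theta)$, phase 1 is empty and obedience in phase 2 is \eqref{eq:self}. Obedience in phase 3 follows from the additional hypothesis.

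Conversely, suppose that a mechanism with a counter has $m\le\kappa(\theta)$ almost surely. Fix $z\in[0,1)$, and let
\[
f(t)=u(z,t,\kappa(t)),\qquad B=\{t\in\Theta:\ \kappa(t)\le z,\ f(t)>0\}.
\]
If $B$ is empty, then \eqref{eq:self} holds at $z$. Otherwise take $t\in B$ and put $y=\kappa(t)\le z$. Up to a null set, the event $\{m\le y\}$ splits into two parts.
\begin{itemize}
\item On $\{\kappa(\theta)\le y\}$, we have $u(y,\theta,m)\ge u(z,\theta,\kappa(\theta))=f(\theta)$.
\item On $\{m\le y<\kappa(\theta)\}$, we have $\theta<t$, and so $u(y,\theta,m)\ge u(z,t,y)=f(t)>0$.
\end{itemize}
By Proposition \ref{prop:nec},
\[
\E[f(\theta);\ \kappa(\theta)\le\kappa(t)]\le J_R(y)\le0.
\]
The sets $\{\kappa\le\kappa(t)\}$ for $t\in B$ are nested, and their union $S$ is the union of an increasing sequence of them. Hence $\E[f(\theta);\theta\in S]\le0$. Finally $B\subseteq S\subseteq\{\kappa\le z\}$, so $f\le0$ on $\{\kappa\le z\}\setminus S$. This proves \eqref{eq:self} at $z$. $\blacksquare$

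\subsection{Proof of Proposition \ref{prop:lp}}
\noindent Take a law satisfying \eqref{eq:cutoff} and round $m$ up to the nearest point of $L$. This preserves compliance and the events $\{m\le z\}$ for $z\in L$. By (A2) it does not raise $u$. The rounded law is therefore a feasible point of the program with the same compliance.

Conversely, a feasible $q$ is the law of a pair $(\theta,\hat m)$ with $J_R\le0$ on $L\setminus\{1\}$. Between consecutive points of $L$, the event $\{\hat m\le z\}$ is constant and $u$ is non-increasing in $z$. Below $\min L$ the event is empty. So $J_R\le0$ on all of $[0,1)$. Lemma \ref{lem:trunc} and Theorem \ref{thm:main} give a clock mechanism with at least the same compliance. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:gap}}
\noindent Write $W=1-\theta$, and choose the prior so that $\PP[W\le x]=x^{\eta/(1-\eta)}$ on $[0,1]$. Then $\E[W\mid W\le x]=\eta x$. Let $\kappa(\theta)=(1+\eta W)/2$.

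For $z=(1+\eta x)/2$ with $0<x\le1$, the event $\{\kappa(\theta)\le z\}$ is $\{W\le x\}$. Since $\kappa\ge\frac12$,
\[
\E[\theta\kappa(\theta)\mid W\le x]\ge\frac{1-\eta x}{2}=1-z.
\]
So \eqref{eq:self} holds at these $z$. For smaller $z$ the event is null, and for larger $z$ the inequality follows from the case $x=1$. By Theorem \ref{thm:stateful}, $\kappa$ is self-enforcing.

Now let $s$ be a one-shot public signal, and put $\bar W=\E[W\mid s]$, which is positive almost surely. The equilibrium solves $1-m=(1-\bar W)m$, so
\[
m=\frac1{2-\bar W}\ge\frac12+\frac{\bar W}{4}.
\]
Compliance therefore requires $W\ge\bar W/(2\eta)$. By Markov's inequality conditional on $s$, this event has probability at most $2\eta$. $\blacksquare$

\end{document}
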